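# The Competitive Ratio of Defending a Beacon Online Against Fixed-Threshold Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A genomic Beacon can resist a likelihood ratio attack by flipping some of its responses. For authenticated sequential access, Venkatesaramani, Wan, Malin and Vorobeychik proposed Online Greedy, which guarantees privacy against a fixed threshold but has no utility guarantee. We determine how close an online defense can come to the number of flips needed in hindsight in this model.

Suppose that all variants have the same likelihood weights, that each has at most $d$ carriers, and that one flip offsets $r$ truthful responses. The optimal competitive ratio is exactly $d(1+r)/(d+r)$ when $r\ge d-2$. Otherwise it is within an additive $1/4$ of $(1+\sqrt{1+dr})/2$. Online Greedy has ratio exactly $d$ whenever $r\ge1$. If the set of queries is announced and only its order is unknown, ratio $\sqrt{2d}$ is achievable. This is asymptotically optimal, including the constant, when $d$ is large, $r\gg\sqrt d$, and the Beacon has $n\gg d$ members.

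For independent random genomes with a neutral frequency spectrum and a suitably large polynomial number of variants, the optimal ratios in the two settings are $\Theta(n)$ and $\Theta(\sqrt n)$. Our algorithms are deterministic, and our lower bounds hold for randomized defenses with unlimited computation.

## 1 Introduction

A Beacon reports whether anyone in a private dataset carries a given allele. An attacker who holds a target's genome can combine these responses in a likelihood ratio test (LRT) to infer the target's membership [1, 2]. The usual defense is to falsify some responses, preferably few.

Venkatesaramani et al. [3] formulated this as an optimization problem. For sequential queries by an authenticated user, they proposed Online Greedy, which flips a response only when the truth would push a member below the attacker's threshold. They proved that it preserves privacy and observed that it need not be optimal. We ask how much any online defense could improve on it.

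The difficulty is that a flip protects all carriers of a variant against later queries. A defender who knew the future would flip widely shared variants early and then answer many rare ones truthfully. An online defender must pay for such protection before learning whether it is needed.

We present three results.

1. When the user may stop at any time and weights are uniform, we locate the optimal ratio in an interval of length $5/16$ for all parameters. For $r\ge d-2$ we find it exactly (Theorem 5.1).
2. When the query set is known, we give a bidding algorithm with ratio $\sqrt{2d}$ for uniform weights. We prove a matching lower bound as $d$, $r/\sqrt d$ and $n/d$ grow (Theorems 6.1 and 6.2).
3. We show that polynomial lower bounds persist on large panels of independent random variants scored with their true frequencies. There, Online Greedy is optimal up to a constant factor in the first setting and a factor $\Theta(\sqrt n)$ from optimal in the second (Theorem 7.1).

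## 2 Preliminaries

### 2.1 Beacons and the LRT Statistic

The Beacon has $n$ members and a panel $S$ of single nucleotide variants (SNVs). SNV $j$ has population allele frequency $f_j\in(0,1/2)$ and is carried by a set $R_j$ of $s_j$ members. A *singleton* has one carrier. SNVs without carriers affect no member's statistic, so we answer them truthfully and ignore them.

Let $\delta\in(0,1/4)$ be the sequencing error rate, and let $D^j_n=(1-f_j)^{2n}$. Every member's LRT score starts at $0$. A truthful response to $j$ lowers each carrier's score by $a_j$, and a flipped response raises it by $b_j$, where

$$a_j=\log\frac{1-\delta D^j_{n-1}}{1-D^j_n}>0,\qquad b_j=\log\frac{(1-f_j)^2}{\delta}>0 .$$

These are $-A_j$ and $B_j$ in [3]. Put $\Delta_j=a_j+b_j$. We rescale scores and threshold so that $\min_j\Delta_j=1$, and define

$$\kappa=\max_j\Delta_j,\qquad \Lambda=\max_j s_j\Delta_j .$$

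We write $x_+=\max\{x,0\}$.

### 2.2 The Uniform Model

In the *uniform model*, $a_j=a$ and $b_j=b$ for all $j$. This is the case when frequencies are equal, and also in the Beta-distribution version of the attack treated in [3]. With $r=b/a$, rescaling gives $a=1/(1+r)$, $b=r/(1+r)$ and $\kappa=1$.

The carrier sets are arbitrary subject to $s_j\le d$, where $1\le d\le n$. Thus $\Lambda\le d$.

## 3 Threat Model

We use the authenticated, fixed-threshold model of [3]. The attacker has a known threshold $\theta\le0$ and submits a *session* $\sigma$ of $T$ distinct queries, one at a time. Responses are irrevocable. The defender knows the dataset, the panel and the past queries.

We distinguish two query processes.

- In the **open setting**, the session may contain any subset of the panel, in any order.
- In the **announced setting**, the query set is known and only its order is not. We then take the panel to be that set.

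## 4 Privacy and Utility Goals

Let $P_i(t)$ be the set of SNVs carried by member $i$ among the first $t$ queries. A set $F$ of flips preserves privacy if no score ever falls below $\theta$, that is,

$$\sum_{j\in P_i(t)\cap F}\Delta_j\ \ge\ \theta+\sum_{j\in P_i(t)}a_j\qquad\text{for all }i\text{ and }0\le t\le T. \tag{1}$$

A *defense* is an online algorithm, possibly randomized, that always satisfies (1). Its cost is $|F|$.

Let $\mathrm{OPT}(\sigma)$ be the least size of a set satisfying (1). Let $\mathrm{OPT}_{\rm batch}$ be the batch optimum of [3], for which (1) is imposed only after the whole panel has been queried. In the announced setting, $\mathrm{OPT}_{\rm batch}\le\mathrm{OPT}(\sigma)$.

In the uniform model, the *competitive ratio* of a defense is the infimum of the $\rho$ for which

$$\mathbb E|F|\le\rho\,\mathrm{OPT}(\sigma)+C$$

holds for all panels, datasets and sessions. The constant $C$ may depend on $n,d,r,\theta,\rho$. Sessions do not depend on the defense's random choices. We write $\rho_{\rm open}$ and $\rho_{\rm ann}$ for the infimum over all defenses in the two settings.

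Our algorithms share one structure. An online rule selects a set $V$ of *voluntary* flips. Any other response is flipped only if the truth would violate privacy, and we call such a flip *forced*. Online Greedy is the case $V=\emptyset$. Define the *shortfall* of member $i$ as

$$G_i=\max_{0\le t\le T}\Big(\theta+\sum_{j\in P_i(t)}a_j-\sum_{j\in P_i(t)\cap V}\Delta_j\Big)_+ .$$

**Lemma 4.1.** *Every algorithm of this form preserves privacy and costs at most $|V|+\sum_iG_i+n$.*

*Proof.* Scores start at $0\ge\theta$ and a flip lowers none of them, so privacy follows by induction, as in [3].

Blame each forced flip on one member whom the truth would have exposed. Suppose that $i$ is blamed $k\ge1$ times. On the last occasion, her voluntary flips together with $k-1$ forced flips, each of weight at least $1$, failed to satisfy (1). Hence $k-1<G_i$. ∎

**Proposition 4.2.** *Online Greedy costs at most $\Lambda\,\mathrm{OPT}(\sigma)+n$. In the uniform model with $r\ge1$, its competitive ratio is exactly $d$ in both settings.*

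The proof is in Appendix A.

## 5 The Open Setting

**Theorem 5.1.** *Consider the uniform model with any $1\le d\le n$, $r>0$ and $\theta\le0$. If $r\ge d-2$, then*

$$\rho_{\rm open}=\frac{d(1+r)}{d+r}.$$

*If $r<d-2$, then*

$$-\frac1{16}\ \le\ \rho_{\rm open}-\frac{1+\sqrt{1+dr}}2\ \le\ \frac14 .$$

*The upper bounds are achieved by a deterministic polynomial-time defense.*

For example, take $n=400$ and $\delta=10^{-6}$, as in the experiments of [3], and allow $d=n$. If every frequency is $1/800$, then $r\approx30$. The optimal ratio is then about $55$, compared with $400$ for Online Greedy. As $r\to\infty$, the optimal ratio tends to $d$ and the possible improvement disappears.

Appendix D derives the theorem from the next two propositions.

### 5.1 Lower Bound

The attacker first queries SNVs shared by $d$ members, and then SNVs shared by $s$ of them. If the session stops there, the second group needs no flips. If it continues with singletons, every unflipped SNV of the second group costs the defender $s$ flips.

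**Proposition 5.2.** *In the uniform model, for every integer $1\le s\le d$,*

$$\rho_{\rm open}\ge\frac{s(s+dr)}{s^2+dr}.$$

The proof is in Appendix B.

### 5.2 Proportional Flipping

Algorithm 1 flips each SNV at a rate proportional to the total loss of score that a truthful response would cause. It rounds these rates by greedy vector balancing [12], and it applies to arbitrary frequencies.

> **Algorithm 1: Proportional Flipping**
>
> **Input:** a parameter $\gamma\in[0,1]$.
>
> **Initialization:** $E=0\in\mathbb R^{n+1}$.
>
> **On query $j$:**
> 1. Set $z_j=\min\{1,\gamma s_ja_j\}$.
> 2. Let $v_j$ have entry $1$ in coordinate $0$, entry $\Delta_j$ in each coordinate $i\in R_j$, and $0$ elsewhere.
> 3. Choose $y\in\{0,1\}$ minimizing $\|E+(y-z_j)v_j\|_2$, and add $(y-z_j)v_j$ to $E$.
> 4. If $y=1$, flip voluntarily. Otherwise flip only if forced.

**Proposition 5.3.** *For arbitrary frequencies, let*

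$$\rho_\gamma=\max_j\ \max\{\,z_j+s_j\Delta_j(1-z_j),\ \ z_j+\gamma s_jb_j\,\}$$

*and $\Phi=\rho_\gamma\mathrm{OPT}(\sigma)+n|\theta|$. Algorithm 1 costs at most $\Phi+(n+1)\sqrt{(1+n\kappa^2)\Phi}+n$.*

The proof is in Appendix C.

## 6 The Announced Setting

### 6.1 A Bidding Algorithm

The total need of member $i$ over the panel is $N_i=(\theta+\sum_{j:\,i\in R_j}a_j)_+$. In Algorithm 2, the carriers of an SNV bid for its flip. A member's bid falls only with the share of protection that she has paid for. If the bids far exceed the price, the carriers pay little and remain willing to bid later.

> **Algorithm 2: Bidding**
>
> **Input:** a price $\lambda>0$ and the needs $N_i$.
>
> **Initialization:** $u_i=0$ for all $i$. Throughout, $x_i=(1-u_i/N_i)_+$, with $x_i=0$ if $N_i=0$.
>
> **On query $j$:**
> 1. Compute the total bid $\beta_j=\Delta_j\sum_{i\in R_j}x_i$.
> 2. If $\beta_j\ge\lambda$, flip voluntarily and add $\Delta_j\lambda/\beta_j$ to $u_i$ for each $i\in R_j$.
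> 3. Otherwise flip only if forced, leaving all $u_i$ unchanged.

**Theorem 6.1.** *For arbitrary frequencies and any session, Algorithm 2 costs at most*

$$\lambda\,\mathrm{OPT}(\sigma)+\frac{\Lambda}{2\lambda}\,\mathrm{OPT}_{\rm batch}+n\Big(1+\frac\kappa\lambda\Big).$$

*With $\lambda=\sqrt{\Lambda/2}$, an announced session therefore costs at most $\sqrt{2\Lambda}\,\mathrm{OPT}(\sigma)+O(\kappa n)$. In the uniform model, $\rho_{\rm ann}\le\sqrt{2d}$.*

The proof is in Appendix E.

### 6.2 Lower Bound

**Theorem 6.2.** *In the uniform model, let $H=\lfloor n/d\rfloor$. As $d\to\infty$ with $r/\sqrt d\to\infty$,*

$$\rho_{\rm ann}\ge(1-o(1))\,\frac H{H+1}\,\sqrt{2d}.$$

*If also $n/d\to\infty$, then $\rho_{\rm ann}=(1+o(1))\sqrt{2d}$.*

The attacker offers increasingly shared SNVs to one group of members after another. It remembers a block of members that the defender left poorly protected, and queries their singletons only after the defender has paid to protect the other groups. The proof is in Appendix F.

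## 7 Random Genomes

The preceding lower bounds use constructed datasets. We now draw the dataset at random and score it with the true frequencies.

Fix a constant $C_0\ge1$. Call a panel *neutral of scale $m$* if the following hold:

- All frequencies lie in $[1/(C_0n),1/2)$.
- Every interval $[f,2f)$ contains the frequencies of at most $C_0m$ SNVs.
- Each of $[1/n,2/n)$, $[1/\sqrt n,2/\sqrt n)$ and $[1/8,1/4)$ contains the frequencies of at least $m$ SNVs.

These conditions model the neutral spectrum, whose density is proportional to $1/f$. Each member carries SNV $j$ with probability $1-(1-f_j)^2$, independently over members and SNVs. On a fixed dataset, we measure a defense by the ratio $\max_\sigma\mathbb E|F|/(1+\mathrm{OPT}(\sigma))$.

**Theorem 7.1.** *Fix $\delta$, $\theta\le0$ and $C_0$. Take a neutral panel of scale $m$ with $n^2\log n\le m\le n^{O(1)}$. With probability $1-o(1)$ over the dataset as $n\to\infty$:*

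1. *In the open setting, the best ratio of any defense is $\Theta(n)$, and Online Greedy achieves this order.*
2. *In the announced setting, the best ratio is $\Theta(\sqrt n)$. Algorithm 2 achieves this order, while Online Greedy has ratio $\Theta(n)$.*

The proof, in Appendix G, uses four sessions that depend only on the public frequencies. The attacker needs no knowledge of the dataset to produce them.

## 8 Related Work

**Beacon defenses:** The LRT attack is due to Shringarpure and Bustamante [1] and was refined by Raisaro et al. [2]. The online model and Online Greedy come from [3], whose approximation guarantee concerns the batch setting with very small $\delta$. Later work combines flipping with masking [4] and studies Bayesian attackers on a single release [5]. We know of no earlier competitive analysis of Beacon defenses.

**Online covering:** In the team formation problem of Fraigniaud et al. [6], sets arrive online, coverage requirements are known, and unmet requirements incur a final penalty. They prove bounds of square-root order in the largest cost-effectiveness of a set. A similar threshold arises in one-pass set cover [7]. The order $\sqrt d$ in the announced setting is thus to be expected. Section 6 contributes the sharp constant under constraints at every time. In the open setting, the requirements are unknown and are generated by the arriving sets themselves, which produces the dependence on $r$.

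**Online purchasing:** Decreasing reservation prices, and adversaries that offer steadily better prices, come from one-way trading [8] and $k$-search [9]. Bids that fall as a budget is spent are familiar from AdWords [10]. We use these ideas in Section 6. Yang et al. [11] solve online purchasing for one commodity with bounded storage. Their optimal ratio is asymptotic to $\sqrt{\varphi/2}$ when prices vary by a factor $\varphi$. The cost of a flip per carrier varies by a factor $d$, so the ratio $\sqrt{2d}$ is twice the single-commodity value.

## 9 Discussion and Limitations

The lower bounds extend in two directions. They hold if masking is allowed and counted like a flip, because replacing a mask by a flip lowers no score. Proposition 5.2 and Theorem 6.2 also hold for the adaptive threshold of [3] with a worst-case reference population. If the reference individuals carry no SNV of the panel, that threshold is identically zero.

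Our algorithms guarantee privacy only against the fixed-threshold LRT. Theorem 5.1 leaves an additive gap of at most $5/16$ when $r<d-2$. Theorem 6.2 requires $r\gg\sqrt d$, and for bounded $n/d$ it fixes the constant only within a factor of two. Theorem 7.1 ignores linkage between SNVs. We have run no experiments, and the additive terms in our upper bounds may matter in short sessions.

# Appendix

## A Proof of Proposition 4.2

Let $F^*$ be optimal for $\sigma$. With $V=\emptyset$, condition (1) gives $G_i\le\sum_{j\in F^*:\,i\in R_j}\Delta_j$. Hence $\sum_iG_i\le\Lambda|F^*|$, and Lemma 4.1 gives the upper bound.

For the lower bound, use $d$ members. A *round* queries one new singleton of each. Their scores are equal between rounds, so Online Greedy flips all of a round or none of it. Unflipped rounds lower the scores, so flipped rounds keep occurring.

After each flipped round, query a new SNV shared by all $d$ members. The scores are then at least $\theta+b\ge\theta+a$, so this SNV is answered truthfully. Stop after $k$ shared SNVs, and let the panel consist of the queried SNVs. Online Greedy costs $dk$.

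Offline, flip the first round that Online Greedy flips and all the shared SNVs. At every time, each member has then received at least as many flips as under Online Greedy, so (1) holds. Thus $\mathrm{OPT}\le d+k$, and the ratio tends to $d$ as $k\to\infty$. ∎

## B Proof of Proposition 5.2

Write $X=dr$. Let $M\to\infty$, with $O(1)$ denoting terms bounded independently of $M$. Arrange $d$ members on a cycle and form three groups of SNVs.

1. There are $M$ SNVs carried by all $d$ members.
2. For each of the $d$ starting points, $\lfloor rM/s\rfloor$ SNVs are carried by the cyclic interval of length $s$ that starts there. Each member carries $M_2=s\lfloor rM/s\rfloor\le rM$ of these.
3. Each member has $\lfloor r(M+M_2)\rfloor$ singletons.

Session $\sigma_1$ queries group 1 and then group 2. Session $\sigma_2$ continues with group 3. One flip offsets $r$ later truthful responses, so it suffices to flip group 1 in $\sigma_1$, and groups 1 and 2 in $\sigma_2$. Therefore

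$$\mathrm{OPT}(\sigma_1)\le M,\qquad \mathrm{OPT}(\sigma_2)\le(1+X/s)M .$$

Suppose that a defense satisfies $\mathbb E|F|\le\rho\,\mathrm{OPT}+C$. Let $Y_g$ be its expected number of flips in group $g$ during $\sigma_2$. Clearly $Y_1\le M$. Since $\sigma_1$ is a prefix of $\sigma_2$, also $Y_1+Y_2\le\rho M+O(1)$.

Summing (1) over the $d$ members at the end of $\sigma_2$ gives

$$dY_1+sY_2+Y_3\ge(d+X)M-O(1).$$

Consequently,

$$\begin{aligned}Y_1+Y_2+Y_3&\ge(d+X)M-(d-s)Y_1-(s-1)(Y_1+Y_2)-O(1)\\&\ge\big(s+X-(s-1)\rho\big)M-O(1).\end{aligned}$$

The left side is at most $\rho(1+X/s)M+O(1)$. Dividing by $M$ and taking the limit yields $s+X\le\rho(s+X/s)$. ∎

## C Proof of Proposition 5.3

**Fractional cost.** Let $Z=\sum_{j\in\sigma}z_j$, and let

$$\hat G_i=\max_{0\le t\le T}\sum_{j\in P_i(t)}(a_j-\Delta_jz_j)\ \ge0,$$

with the maximum attained at $t_i$. We first show that $Z+\sum_i\hat G_i\le\Phi$.

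Let $o_j\in\{0,1\}$ indicate an optimal set of flips. By (1), for every $t$,

$$W_i(t):=|\theta|+\sum_{j\in P_i(t)}(\Delta_jo_j-a_j)\ge0 .$$

Adding $(1-\gamma)W_i(t_i)+\gamma W_i(T)\ge0$ to the left side below gives

$$\sum_{j\in P_i(T)}\frac{z_j}{s_j}+\hat G_i\ \le\ |\theta|+\sum_{j\in P_i(T)}e_{ij},\tag{2}$$

where

$$e_{ij}=\begin{cases}z_j/s_j+\Delta_j(o_j-z_j)&\text{if }j\in P_i(t_i),\\ z_j/s_j+\gamma(\Delta_jo_j-a_j)&\text{otherwise.}\end{cases}$$

If $o_j=0$, both expressions are nonpositive, because $\Delta_j\ge1\ge1/s_j$ and $z_j\le\gamma s_ja_j$.

If $o_j=1$, then $s_je_{ij}$ is one of the two quantities in the definition of $\rho_\gamma$. Hence $\sum_{i\in R_j}e_{ij}\le\rho_\gamma$.

Summing (2) over $i$ proves the claim.

**Rounding.** If $y$ were drawn at random with mean $z_j$, then $\|E\|_2^2$ would increase in expectation by

$$z_j(1-z_j)\|v_j\|_2^2\le z_j(1+n\kappa^2).$$

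The minimizing choice does no worse. Thus every coordinate of $E$ is at all times at most $\eta=\sqrt{(1+n\kappa^2)Z}$ in absolute value.

It follows that $|V|\le Z+\eta$ and, since $\theta\le0$, that $G_i\le\hat G_i+\eta$. Lemma 4.1 and $Z\le\Phi$ complete the proof. ∎

## D Proof of Theorem 5.1

Write $X=dr$. For $0<c\le1/(1+r)$, run Algorithm 1 with $\gamma=c(1+r)$. An SNV with $s$ carriers has $z=\min\{1,cs\}$. The square-root term in Proposition 5.3 is sublinear in $\mathrm{OPT}$, so the competitive ratio is at most

$$\max_{1\le s\le d}\ \max\{\,z+s(1-z),\ z+csr\,\}.\tag{3}$$

**Case $r\ge d-2$.** Take $c=1/(d+r)$, so that $z=cs$. The second term of (3) is $cs(1+r)\le d(1+r)/(d+r)$.

The first term is $s-cs(s-1)$. Its increment from $s-1$ to $s$ is $1-2c(s-1)$, which is nonnegative because $2(d-1)\le d+r$. So it is largest at $s=d$, where it equals $d(1+r)/(d+r)$. Proposition 5.2 with $s=d$ gives the same value as a lower bound.

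**Case $r<d-2$.** Put $\rho_0=(1+\sqrt{1+X})/2$. Take $c=1/(1+2\sqrt X)$, which is admissible because $r\le2\sqrt{dr}$.

The second term of (3) is at most $1+cX$. The first term equals $1$ if $z=1$. Otherwise, using $1-c=2c\sqrt X$, it equals

$$(1+c)s-cs^2\le\frac{(1+c)^2}{4c}=1+\frac{(1-c)^2}{4c}=1+cX .$$

Moreover, $\sqrt{1+X}-\sqrt X=1/(\sqrt{1+X}+\sqrt X)\ge c$. Hence

$$1+cX=\frac34+\frac{\sqrt X}2+\frac c4\le\frac34+\frac{\sqrt{1+X}}2=\rho_0+\frac14 .$$

For the lower bound, note that $2<2\rho_0<d$ and $X=4\rho_0(\rho_0-1)$. Let $s\le d$ be an integer nearest to $2\rho_0$. Then

$$\rho_0-\frac{s(s+X)}{s^2+X}=\frac{(\rho_0-1)(s-2\rho_0)^2}{s^2+X}\le\frac{\rho_0-1}{4X}=\frac1{16\rho_0}\le\frac1{16},$$

and Proposition 5.2 applies. ∎

## E Proof of Theorem 6.1

Set $g_j=\lambda/\beta_j$ for $j\in V$, and $g_j=1$ for every other query. Then $g_j\le1$ and $g_j\beta_j\le\lambda$, with equality in the latter for $j\in V$.

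**Voluntary flips.** For $j\in V$ we have $\lambda=\sum_{i\in R_j}g_j\Delta_jx_i$, where $x_i$ is taken before the update. The factor $g_j\Delta_j\le\kappa$ is the increment of $u_i$.

Summed over $j\in V$, the terms of member $i$ form a left Riemann sum of the nonincreasing function $u\mapsto(1-u/N_i)_+$, with steps at most $\kappa$. This sum is at most $N_i/2+\kappa$, and it is zero if $N_i=0$.

The batch constraints give $\sum_iN_i\le\Lambda\,\mathrm{OPT}_{\rm batch}$. Therefore

$$|V|\le\frac{\Lambda}{2\lambda}\,\mathrm{OPT}_{\rm batch}+\frac{n\kappa}\lambda .$$

**Shortfalls.** Let $F^*$ be optimal for $\sigma$. Consider a member with $G_i>0$, attained at time $t_i$. Let $u_i^*$ and $x_i^*$ be her values just after that query. Define

$$Z_i=\theta+\sum_{j\in P_i(t_i)}a_j-\sum_{j\in P_i(t_i)}(1-g_j)\Delta_j\ \le\ N_i .$$

Then $G_i=Z_i-u_i^*$. In particular $u_i^*<N_i$, so

$$u_i^*=(1-x_i^*)N_i\ge(1-x_i^*)Z_i .$$

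Hence $G_i\le x_i^*Z_i$. Condition (1) for $F^*$, together with $g_j\le1$, gives

$$Z_i\le\sum_{j\in P_i(t_i)\cap F^*}g_j\Delta_j .$$

Bids never increase, so $x_i^*$ is at most the value of $x_i$ used in $\beta_j$ for any $j\in P_i(t_i)$. Therefore

$$\sum_iG_i\le\sum_{j\in F^*}g_j\Delta_j\sum_{i:\ G_i>0,\ j\in P_i(t_i)}x_i^*\le\sum_{j\in F^*}g_j\beta_j\le\lambda|F^*| .$$

Lemma 4.1 completes the proof. ∎

## F Proof of Theorem 6.2

Fix an integer $L\ge2$ and let $d$ be large. Put

$$h=\lceil\sqrt{d/L}\,\rceil,\qquad \varepsilon=\frac{L+Ld/h}{r}.$$

For fixed $L$, the hypothesis $r/\sqrt d\to\infty$ gives $\varepsilon\to0$ and $b\to1$. Let $n_0$ be the largest multiple of $h\cdot L!$ not exceeding $(d-Lh)/L^2$.

**The dataset.** Form $H$ disjoint *cohorts* of members, each consisting of $L^2$ *cells* of size $n_0$. For each level $\ell=1,\dots,L$, partition every cell into *blocks* of size $\ell h$. For a large integer $M$, the panel consists of:

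- $M_0=\lceil\varepsilon M\rceil$ *opening SNVs* for each cohort, carried by that cohort;
- $M$ *block SNVs* for each block $K$ of cohort $t$, carried by $K$ and, if $t>1$, by all of cohort $t-1$;
- $M$ *closing SNVs*, carried by cohort $H$;
- $\lfloor rM\rfloor$ singletons for each member of a cohort.

Every SNV has at most $L^2n_0+Lh\le d$ carriers. A cohort has at most $Ld/h$ blocks, so each member carries at most $(L+Ld/h)M\le rM_0$ block SNVs.

**The session and its optimum.** Query all opening SNVs, and then run stages $t=1,\dots,H$. Stage $t$ queries the SNVs of some blocks of cohort $t$, including a designated block $K_t$. It ends with all singletons of the members of $K_t$. After stage $H$, query the closing SNVs and then everything that remains.

Offline, flip the opening SNVs, the block SNVs of each $K_t$, and the closing SNVs. The opening flips offset all block SNVs. Every member also receives $M$ further flips before her singletons are queried:

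- members of $K_t$ receive them from the SNVs of $K_t$;
- other members of a cohort $t<H$ receive them from the SNVs of $K_{t+1}$;
- other members of cohort $H$ receive them from the closing SNVs.

These flips offset the singletons. Thus

$$\mathrm{OPT}\le H(M+M_0)+M.\tag{4}$$

**Constructing a stage.** Fix a defense. For $i$ in cohort $t$, let $\mu_i$ be the expected number of flipped block SNVs that she carries among the queries so far. These expectations are determined by the query prefix, so the session we construct does not depend on the defense's random choices.

Put $M'=bM-M_0+\theta-1$, which is positive for large $d$ and $M$. Suppose that the singletons of $i$ are queried at the end of stage $t$. Since $a\lfloor rM\rfloor\ge bM-1$, condition (1) forces at least $M'-\mu_i$ flips among them in expectation.

Start with a counter $k=0$ and treat the cells of cohort $t$ one at a time. Within a cell, query the SNVs of all level-1 blocks, then those of all level-2 blocks, and so on. Let $w_\ell\ge0$ be the average of $\mu_i/M'$ over the cell after level $\ell$, with $w_0=0$. As soon as

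$$\ell(1-w_\ell)\ge k+1,$$

do the following:

1. Increase $k$ by one.
2. Let $K_t$ be a level-$\ell$ block of this cell whose average of $\mu_i/M'$ is at most $w_\ell$, replacing any earlier choice.
3. Abandon the cell and move to the next.

If this never happens, let $K_t$ be any block of the cohort.

**Cost of a stage.** From now on, $k$ denotes the final value of the counter. No later block SNV of the stage is carried in an abandoned cell. Hence the singletons of $K_t$ cost at least $khM'$ flips in expectation.

Since $\ell(1-w_\ell)\le L$, we have $k\le L$, and at least $L^2-L$ cells are not abandoned. In each of these, $w_\ell\ge1-(k+1)/\ell$ for every $\ell\le L$. The expected number of flips among the block SNVs of such a cell is $n_0M'/h$ times

$$\begin{aligned}\sum_{\ell=1}^L\frac{w_\ell-w_{\ell-1}}{\ell}&\ge\sum_{\ell=1}^{L-1}\frac{w_\ell}{\ell(\ell+1)}\\&\ge\sum_{\ell=k+1}^{\infty}\frac{\ell-k-1}{\ell(\ell+1)(\ell+2)}-\frac1L\\&=\frac1{2(k+2)}-\frac1L .\end{aligned}$$

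The second inequality uses $\sum_{\ell\ge L}1/(\ell(\ell+1))=1/L$. The equality follows from the telescoping sums

$$\sum_{\ell\ge q}\frac1{(\ell+1)(\ell+2)}=\frac1{q+1},\qquad \sum_{\ell\ge q}\frac1{\ell(\ell+1)(\ell+2)}=\frac1{2q(q+1)}$$

with $q=k+1$.

Let $d'=(L^2-L)n_0\le d$. By the AM–GM inequality, the expected cost of the stage, divided by $M'$, is at least

$$kh+\frac{d'}{2(k+2)h}-\frac d{hL}\ \ge\ \sqrt{2d'}-2h-\frac d{hL}\ \ge\ \sqrt{2d'}-3\sqrt{d/L}-2 .$$

**Conclusion.** Sum over the $H$ stages, compare with (4), and let $M\to\infty$. This gives

$$\rho_{\rm ann}\ge\frac{H(b-\varepsilon)}{H(1+\varepsilon)+1}\Big(\sqrt{2d'}-3\sqrt{d/L}-2\Big).$$

As $d\to\infty$ we have $d'/d\to1-1/L$. Since $L$ is arbitrary, the theorem follows. ∎

## G Proof of Theorem 7.1

Constants may depend on $\delta$, $\theta$ and $C_0$. Let $\mathcal R$, $\mathcal I$ and $\mathcal C$ be the rare, intermediate and common bands of SNVs, with frequencies in $[1/n,2/n)$, $[1/\sqrt n,2/\sqrt n)$ and $[1/8,1/4)$ respectively. Order each band independently of the dataset.

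**Weights.** Before rescaling, $b_j=\Theta(1)$ and

$$a_j\le-\log(1-e^{-2nf_j})=O(e^{-2nf_j}),$$

since $nf_j\ge1/C_0$. On $\mathcal R$ we also have $a_j\ge D^j_n-\delta D^j_{n-1}=\Omega(1)$. Thus rescaling changes only constants, $\kappa=O(1)$, and $\Lambda=O(n)$.

Because $m$ is polynomial in $n$, we have $\sum_{j\in\mathcal I\cup\mathcal C}a_j=o(1)$. A member who has received one flip within either of these bands is therefore safe for the rest of that band.

**Typical datasets.** For suitable constants $C_1$ and $C_2$, the following hold with probability $1-o(1)$.

- **(a)** For every member, the sum of $a_j$ over the SNVs she carries is at most $C_1m/n$.
- **(b)** For every member, the sum of $\Delta_j$ over the SNVs she carries among the first $\lceil C_2m/n\rceil$ of $\mathcal C$ is at least $C_1m/n$. The same holds for the first $\lceil C_2m/\sqrt n\rceil$ of $\mathcal I$.
- **(c)** Every member carries one of the first $\lceil C_2\log n\rceil$ SNVs of $\mathcal C$.
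- **(d)** Every SNV of $\mathcal I$ has at most $8\sqrt n$ carriers.
- **(e)** $\sum_{j\in\mathcal R}s_ja_j=\Omega(m)$ and $\sum_{j\in\mathcal R}s_j^2=O(m)$.

To see this, note that the probability of carrying $j$ lies in $[f_j,2f_j]$. Summing over dyadic frequency bands bounds the mean in (a) by $\sum_j2f_ja_j=O(m/n)$. Statements (a)–(d) then follow from Chernoff and union bounds. Statement (e) follows from Chebyshev's inequality, since the $s_j$ on $\mathcal R$ are independent binomials with means in $[1,4]$ and bounded fourth moments.

Fix a dataset with these properties.

**Four sessions.** Below, "rest" means all remaining SNVs, so $\sigma_1$, $\sigma_2$ and $\sigma_3$ are valid announced sessions.

| Session | Order of queries | Offline flips | OPT |
|---|---|---|---|
| $\sigma_0$ | $\mathcal C$ | the prefix in (c) | $O(\log n)$ |
| $\sigma_1$ | $\mathcal C,\mathcal R$, rest | the prefix of $\mathcal C$ in (b) | $O(m/n)$ |
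| $\sigma_2$ | $\mathcal I,\mathcal C$, rest | each member's first SNV in $\mathcal I$, and the prefix of $\mathcal C$ in (b) | $O(m/n)$ |
| $\sigma_3$ | $\mathcal I,\mathcal R$, rest | the prefix of $\mathcal I$ in (b) | $O(m/\sqrt n)$ |

Each listed solution preserves privacy. Scores do not fall while a prefix is being flipped, and by (a) a prefix from (b) offsets every possible loss. The one-flip observation above covers $\sigma_0$ and the band $\mathcal I$ in $\sigma_2$.

**Lower bounds.** Let $Y_{\mathcal R}$, $Y_{\mathcal I}$ and $Y_{\mathcal C}$ count a defense's flips in the three bands. By (e) and the Cauchy–Schwarz inequality,

$$\sum_{j\in F\cap\mathcal R}s_j=O\big(\sqrt{mY_{\mathcal R}}\big).$$

Sum (1) over all members at the end of $\mathcal R$ in $\sigma_1$. Since $n|\theta|=o(m)$, statement (e) gives $nY_{\mathcal C}+\sqrt{mY_{\mathcal R}}=\Omega(m)$. One of the two terms is $\Omega(m)$, so in every execution

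$$nY_{\mathcal C}+Y_{\mathcal R}=\Omega(m)\qquad\text{on }\sigma_1.\tag{5}$$

The same argument with (d) gives

$$\sqrt n\,Y_{\mathcal I}+Y_{\mathcal R}=\Omega(m)\qquad\text{on }\sigma_3.\tag{6}$$

Take expectations in (5). If $\mathbb EY_{\mathcal R}=\Omega(m)$, the ratio on $\sigma_1$ is $\Omega(n)$. Otherwise $\mathbb EY_{\mathcal C}=\Omega(m/n)$, and the ratio on the prefix $\sigma_0$ is $\Omega(m/(n\log n))=\Omega(n)$. This proves the lower bound in the open setting.

Now take expectations in (6). If $\mathbb EY_{\mathcal R}=\Omega(m)$, the ratio on $\sigma_3$ is $\Omega(\sqrt n)$. Otherwise $\mathbb EY_{\mathcal I}=\Omega(m/\sqrt n)$. Since $\sigma_2$ and $\sigma_3$ share the prefix $\mathcal I$, the ratio on $\sigma_2$ is then $\Omega(\sqrt n)$. This proves the lower bound in the announced setting.

Under Online Greedy on $\sigma_1$, each member forces at most one flip in $\mathcal C$. Hence $nY_{\mathcal C}\le n^2=o(m)$, and (5) gives $Y_{\mathcal R}=\Omega(m)$. Its ratio on the announced session $\sigma_1$ is therefore $\Omega(n)$.

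**Upper bounds.** Proposition 4.2 gives ratio $O(n)$ for Online Greedy in both settings. By (e) and $\Lambda=O(n)$, every announced session has $\mathrm{OPT}=\Omega(m/n)=\Omega(n)$. This absorbs the additive term in Theorem 6.1, so Algorithm 2 with $\lambda=\sqrt{\Lambda/2}$ has ratio $O(\sqrt n)$. ∎
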